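# Rigidity of compositional functions with Lipschitz nodes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Compositional functions; Lipschitz superpositions; Lower bounds; Flow maps; Domain of attraction

**Abstract.** Error bounds for the neural network approximation of a compositional function depend on the number of nonlinear nodes in its graph and on their input dimensions. A function has many graphs, and we ask how far a better choice can lower these two features. We prove a rigidity theorem for generic $C^1$ nodes. The nonlinear nodes of any other Lipschitz graph, of any depth and with any Lipschitz constants, must be numerous and large enough to cover the directions in which the original nodes vary. This determines the exact minimum number of nodes for all generic functions with one nonlinear layer and for nondegenerate deep graphs. It also shows that integration can destroy compositional structure completely. There is a time-varying system in $\mathbb R^d$, built from nonlinear nodes with one input, such that every Lipschitz graph of its flow map has a nonlinear node with at least $d$ inputs. A similar result holds for domains of attraction.

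## 1. Introduction

Compositional structure is one of the main explanations offered for the success of deep neural networks against the curse of dimensionality [1–5]. A function is described by a directed acyclic graph (DAG) whose nonlinear nodes have few inputs, and the nodes are approximated one at a time. For Lipschitz nodes, Gong, Kang and Fahroo [1] obtain in this way ReLU networks with $W$ parameters and error at most
$$C\,|\mathcal V_G|^{1+2/d_{max}}\,W^{-2/d_{max}}.$$
Here $|\mathcal V_G|$ is the number of nonlinear nodes and $d_{max}$ is their largest input dimension.

These features belong to the graph, and the choice of graph can matter. The power system model in [1], with $m$ generators, is written with on the order of $m^2$ nonlinear nodes, while trigonometric addition formulas reduce the number to $O(m)$. For the flow map of a compositional vector field no graph is available in [1], and an Euler discretization is used instead. We therefore ask: *how small can $|\mathcal V_G|$ and $d_{max}$ be made, over all Lipschitz graphs of a given compositional function or of its flow?*

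The closest earlier work comes from Hilbert's thirteenth problem. With merely continuous nodes, Kolmogorov's theorem [6] gives $d_{max}=1$ and a number of nodes that depends only on the dimension. With sufficiently smooth nodes, the graph imposes differential equations of high order on the function [7,8], but that argument does not apply to Lipschitz nodes. Other results assume a special form of representation, with fixed $C^1$ inner functions [9,10] or a single layer of ridge functions [11].

For arbitrary Lipschitz graphs, the classical obstruction is Vitushkin's theorem [12], which can be proved by comparing metric entropies [13]. It shows that a typical function of $k$ variables needs a node with $k$ inputs. It does not count nodes. Sums of $m$ ridge functions have $\epsilon$-entropy $O(1/\epsilon)$, the same order as a single univariate node. For such sums in a fixed dimension, we know of no earlier lower bound that grows with $m$ and allows Lipschitz nodes at arbitrary depth.

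In this paper we prove an obstruction that does not rely on entropy (Theorem 1). For generic $C^1$ nodes it has three consequences.

1. The minimum number of nodes can be found exactly in many cases. A sum of $m$ ridge functions in general position in $\mathbb R^n$ needs exactly $\lceil m/k\rceil$ nodes with $k<n$ inputs, and a nondegenerate deep graph cannot be shortened by even one nonlinear node (Theorem 2).
2. A time-varying vector field on $\mathbb R^d$ with $d_{max}=1$ can have a flow map that needs $d_{max}=d$, the largest possible value (Theorem 3).
3. A domain of attraction, and the Lyapunov function studied in [1], can need $d_{max}\ge d-2$ although the system has $d_{max}=1$ (Theorem 4).

The proof attaches a bounded energy to each representation. If the graph has too few nodes, adding a fast oscillation of slope $\beta$ to the function costs energy of order at least $\beta^{4/3}$. Nearly $\beta^{-2}$ such oscillations fit into a small $C^1$ ball, which gives a contradiction. Raising a bounded quantity across many scales is the strategy used by Burago and Kleiner [14] and McMullen [15] for prescribed Jacobians. The detection of directions by weak limits comes from compensated compactness [16], and the linearization is analogous to Bony's paralinearization [17]. The new ingredient is a nuclear norm term in the energy, which controls nodes whose inputs have nearly dependent gradients.

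Section 2 fixes the definitions. Section 3 proves the rigidity theorem and the exact node counts. Flow maps are treated in Section 4 and domains of attraction in Section 5. Section 6 concludes, and the Appendix proves two elementary propositions.

## 2. Compositional functions

We use the model of [1,2]. The layering of the graph plays no role here. Vector norms are Euclidean, and cubes are closed with nonempty interior.

**Definition 1** (*Compositional function* [1]). A compositional function is given by a finite DAG. Nodes without inward edges carry the input variables. Every other node $i$ carries a real function $f_i$ of the values of its parents, which we denote by $p\to i$. The node is *linear* if $f_i$ is affine and *general* otherwise. We write $|\mathcal V_G|$ for the number of general nodes and $d_{max}$ for their largest number of inputs. The compositional function is *Lipschitz* if all its nodes are.

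Linear nodes are unrestricted in number and in input dimension. We extend each node to the whole Euclidean space with the same Lipschitz constant. To treat domains of attraction, we also allow a function to be specified by an equation.

**Definition 2** (*Representations*). Let $F$ be a Lipschitz function on a cube $Q\subset\mathbb R^n$. An *explicit representation* of $F$ is a Lipschitz compositional function equal to $F$ on $Q$. An *implicit representation* is a Lipschitz compositional function $\Phi(\mathbf x,z)$ such that, for some $L\ge1$,
$$\Phi(\mathbf x,F(\mathbf x))=0,\qquad |\Phi(\mathbf x,F(\mathbf x)-\theta)|\ge\theta/L\qquad(\mathbf x\in Q,\ 0\le\theta\le1/L).\tag{1}$$

An explicit representation gives the implicit one $F(\mathbf x)-z$ with the same general nodes. All our lower bounds hold for both kinds.

Fix a DAG $\mathcal G$ with inputs $\mathbf x,z$ and one output, and mark each non-input node as linear or general. Call a choice of nodes *admissible* if every $f_i$ is $L$-Lipschitz, $|f_i(0)|\le L$, and the nodes marked linear are affine. Let $\mathcal R(\mathcal G,L,Q)$ be the set of Lipschitz functions $F$ that satisfy (1) for some admissible choice. The Arzelà–Ascoli theorem gives the following property.

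**(C)** If $F_N\in\mathcal R(\mathcal G,L,Q)$ converge uniformly to a Lipschitz function $F$, then any admissible representations of the $F_N$ have a subsequence whose nodes converge locally uniformly to those of an admissible representation of $F$.

The functions to be represented are written in a form that includes both finite graphs and certain flows.

**Definition 3** (*Scheme*). Let $X$ be the Banach space of tuples $g=(g_1,\dots,g_q)$ of bounded $C^1$ functions $g_a:\mathbb R^{d_a}\to\mathbb R$ with bounded gradients, under the $C^1$ norm. A *scheme* is a finite or infinite recursion in a Euclidean space,
$$\mathbf u_l=A_l\mathbf y_{l-1},\qquad \mathbf y_l=\mathbf y_{l-1}+\mathbf b_l\,g_{\tau(l)}(\mathbf u_l),\qquad l=1,2,\dots\tag{2}$$
Here $\mathbf y_0$ is an affine function of $\mathbf x\in\mathbb R^n$, and the matrices $A_l$, vectors $\mathbf b_l$ and indices $\tau(l)$ are fixed. In the infinite case we require $\sum_l|\mathbf b_l|<\infty$ and $A_l\to0$. The output is $F_g(\mathbf x)=\mathbf c\cdot\mathbf y_\infty$, where $\mathbf c$ is fixed and $\mathbf y_\infty$ is the last term or the limit.

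A property holds for *generic* $g$ if it holds on a countable intersection of open dense subsets of $X$. By Baire's theorem such a set is dense.

Every DAG with one output and with general nodes taken from $g$ is a scheme. Indeed, start from $\mathbf y_0=(\mathbf x,1,0,\dots,0)$ and let step $l$ write the value of the $l$th general node into its own coordinate. The same function may be used at several nodes.

Define the slopes $\mathbf p_l=\nabla g_{\tau(l)}(\mathbf u_l)$ and the matrices $S_l=I+\mathbf b_l\mathbf p_l^TA_l$. Their products converge uniformly, so $F_g$ is $C^1$ and
$$D\mathbf u_l=A_lS_{l-1}\cdots S_1D\mathbf y_0,\qquad \nabla F_g^T=\mathbf c^T(\cdots S_2S_1)D\mathbf y_0.\tag{3}$$

**Definition 4** (*Visible steps*). The *sensitivity* and the *direction space* of step $l$ at $\mathbf x$ are
$$w_l(\mathbf x)=\mathbf c^T(\cdots S_{l+2}S_{l+1})\mathbf b_l,\qquad T_l(\mathbf x)=\text{the row space of }D\mathbf u_l(\mathbf x).$$
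The step is *visible* at $\mathbf x$ if $w_l(\mathbf x)\ne0$, $D\mathbf u_l(\mathbf x)\neq0$, and $D\mathbf u_l(\mathbf x)\ne\pm D\mathbf u_{l'}(\mathbf x)$ for all $l'\ne l$ with $\tau(l')=\tau(l)$.

The last condition prevents two uses of one function from cancelling. Both $w_l$ and $D\mathbf u_l$ are continuous in $(g,\mathbf x)$. For $(g,\mathbf x)$ in a bounded set, the $\mathbf u_l$ are uniformly bounded and
$$|w_l|\le C|\mathbf b_l|,\qquad \|D\mathbf u_l\|\le C\|A_l\|,\qquad \sup_l|\tilde{\mathbf y}_l-\mathbf y_l|\le C\|\tilde g-g\|_\infty,\tag{4}$$
where $\tilde{\mathbf y}_l$ is computed with $\tilde g$. The last bound follows from the discrete Gronwall inequality.

## 3. Rigidity of compositional functions

Consider a competing graph whose general nodes, numbered $1,\dots,K$, have $k_1,\dots,k_K$ inputs. A *frame* is a tuple $(E_1,\dots,E_K)$ of subspaces of $\mathbb R^n$ with $\dim E_i=\min\{k_i,n\}$. Frames form a compact set.

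**Theorem 1.** *Fix a scheme. For generic $g$, the following holds at every $\mathbf x\in\mathbb R^n$. Suppose that $F_g$ has an explicit or implicit representation on a cube centered at $\mathbf x$, whose general nodes have $k_1,\dots,k_K$ inputs. Then there is a frame such that, for every step $l$ visible at $\mathbf x$, the space $T_l(\mathbf x)$ is contained in one of $E_1,\dots,E_K$.*

The proof rests on an energy estimate. Take an admissible representation of $F\in\mathcal R(\mathcal G,L,Q)$, and let $v_i(\mathbf x)$ be the value of node $i$ at the input $(\mathbf x,F(\mathbf x))$. Thus $v_z=F$, and $v_i=0$ at the output node. Let $M_i$ be the matrix with rows $\nabla v_p^T$, $p\to i$. Define
$$J(v)=\int_Q\Big(\sum_{\text{all }i}|\nabla v_i|^2+\sum_{i=1}^K\|M_i\|_*\Big)d\mathbf x,\tag{5}$$
where the nuclear norm $\|\cdot\|_*$ is the sum of the singular values. Let $\mathcal J(F)$ be the infimum of $J(v)$ over admissible representations. If $F$ is $\Lambda$-Lipschitz, then
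$$0\le\mathcal J(F)\le C(\mathcal G,L,Q,\Lambda).\tag{6}$$

For $\gamma>0$, call nonzero vectors $\zeta_1,\dots,\zeta_m$ *$\gamma$-spread* if for every frame there is an index $j$ with $\operatorname{dist}(\zeta_j,E_i)\ge\gamma|\zeta_j|$ for all $i$. This property survives small perturbations of the vectors, with a smaller $\gamma$.

**Lemma 1.** *Let $F_N\in\mathcal R(\mathcal G,L,Q)$ be $\Lambda$-Lipschitz and converge uniformly to $F$ as $N\to\infty$. Let $\psi_1,\dots,\psi_m\in C^1(Q)$ have $\gamma$-spread gradients at every point. Suppose that every weak-star limit point $(Y_1,\dots,Y_m)$ in $L^\infty(Q)$ of*
$$\big(2\cos(N\psi_j)\,\nabla(F_N-F)\big)_{j=1}^m$$
*satisfies $\int_Q\min_j|Y_j|\ge\delta$. Then*
$$\liminf_{N\to\infty}\mathcal J(F_N)\ge\mathcal J(F)+c\,\delta^{4/3},$$
*where $c>0$ depends only on $\mathcal G,L,Q,m,\gamma$.*

**Proof.** Choose a subsequence and admissible representations, with node values $v^N$, such that $J(v^N)\to\liminf\mathcal J(F_N)$. By (C), we may assume that they converge to a representation of $F$ with node values $v$. Put $\Delta=\lim J(v^N)-J(v)$. Since $J(v)\ge\mathcal J(F)$, it suffices to prove $\Delta\ge c\delta^{4/3}$.

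The $v_i^N$ are uniformly Lipschitz and converge uniformly. Hence $H_i^N=\nabla(v_i^N-v_i)$ is bounded and tends weak-star to zero. For a general node $i$, apply Proposition 2 of the Appendix to the pair $M_i,M_i^N$. It provides a matrix $O_i$, the projection $P_i$ onto $\ker M_i$, and the quantity
$$\Gamma_i^N=\|M_i^N\|_*-\|M_i\|_*-\langle O_i,M_i^N-M_i\rangle\ge0.$$
The matrices $O_i$ and $P_i$ are bounded, measurable and independent of $N$. In the expansion of $J(v^N)-J(v)$, the terms linear in $H^N$ therefore vanish in the limit, and
$$\Delta=\lim_N\int_Q\Big(\sum_{\text{all }i}|H_i^N|^2+\sum_{i=1}^K\Gamma_i^N\Big).\tag{7}$$

Next we linearize the graph. Proposition 1 gives measurable coefficient vectors $\kappa_i$ and $\kappa_i^N$, of norm at most $L$, with $\nabla v_i=M_i^T\kappa_i$ and $\nabla v_i^N=(M_i^N)^T\kappa_i^N$. Define the residuals
$$R_i^N=H_i^N-\sum_{p\to i}\kappa_{ip}H_p^N=(M_i^N)^T(\kappa_i^N-\kappa_i).$$
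At a linear node, $R_i^N\to0$ uniformly, because the coefficients of the node converge. At a general node, the first expression and (7) give $\limsup\int_Q|R_i^N|\le C\Delta^{1/2}$. The second expression and Proposition 2 give $|P_iR_i^N|^2\le4L|R_i^N|\,\Gamma_i^N$. By (7) and the Cauchy–Schwarz inequality,
$$\limsup_N\int_Q|P_iR_i^N|\le C\Delta^{3/4}.\tag{8}$$

Pass to a further subsequence on which $2\cos(N\psi_j)H_i^N$ has a weak-star limit $Y_{ij}$ for all $i,j$. We claim that $Y_{ij}$ is a multiple of $\nabla\psi_j$ almost everywhere. Put $\theta=N^{-1}\sin(N\psi_j)$ and $u=v_i^N-v_i$. For a test function $\varphi$ supported in the interior of $Q$, integration by parts gives
$$\int\varphi\,(\partial_a\theta\,\partial_bu-\partial_b\theta\,\partial_au)=\int\theta\,(\partial_b\varphi\,\partial_au-\partial_a\varphi\,\partial_bu)=O(1/N).$$
Since $\nabla\theta=\cos(N\psi_j)\nabla\psi_j$, all $2\times2$ minors of $(\nabla\psi_j,Y_{ij})$ vanish. This proves the claim.

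The weak-star limit of $2\cos(N\psi_j)R_i^N$ is
$$X_{ij}=Y_{ij}-\sum_{p\to i}\kappa_{ip}Y_{pj}.$$
It is also a multiple of $\nabla\psi_j$, and it vanishes at linear nodes. At general nodes, (8) and weak lower semicontinuity give $\int_Q|P_iX_{ij}|\le C\Delta^{3/4}$. Moreover, $Y_{ij}=0$ at the $\mathbf x$-inputs and at the output. Proposition 1(b) therefore yields $|Y_{zj}|\le C\sum_{i=1}^K|X_{ij}|$.

At almost every $\mathbf x$, enlarge the row spaces of $M_1,\dots,M_K$ to a frame. Because the gradients are $\gamma$-spread, some $j$ satisfies $|P_iX_{ij}|\ge\gamma|X_{ij}|$ for all $i\le K$. Thus
$$\min_j|Y_{zj}|\le\frac C\gamma\sum_{i=1}^K\sum_{j=1}^m|P_iX_{ij}|.$$
Since $H_z^N=\nabla(F_N-F)$, integration gives $\delta\le C\Delta^{3/4}$. ♦

**Proof of Theorem 1.** For each marked graph $\mathcal G$, integer $L$ and cube $Q$ with rational vertices, let
$$Z(\mathcal G,L,Q)=\{g\in X:\ F_g|_Q\in\mathcal R(\mathcal G,L,Q)\}.$$
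These sets are closed by (C) and (4), so their boundaries are nowhere dense. We prove the conclusion for every $g^*$ outside this countable family of boundaries.

Suppose that $F_{g^*}$ has a representation around $\mathbf x^*$ and that no frame has the stated property. Then $g^*$ is an interior point of some $Z(\mathcal G,L,Q)$, where $\mathcal G$ has the given general nodes and $\mathbf x^*$ is interior to $Q$. We derive a contradiction in three steps.

*Step 1: choosing the phases.* Let $\Sigma$ be the set of nonzero vectors in the visible spaces $T_l(\mathbf x^*)$. A real vector space is not a finite union of proper subspaces. Hence, for every frame, some vector of $\Sigma$ lies outside $\bigcup_iE_i$. The same vector works for all nearby frames. By compactness, finitely many vectors
$$\zeta_j=D\mathbf u_{l_j}(\mathbf x^*)^T\xi_j,\qquad j=1,\dots,m,$$
with each $l_j$ visible, are $\gamma$-spread for some $\gamma>0$.

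Let $\mathcal P=\{(l,j):\tau(l)=\tau(l_j)\}$. For $(l,j)\in\mathcal P$ put $\psi_{lj}=\xi_j\cdot\mathbf u_l$, and write $\psi_j=\psi_{l_jj}$. After a small change of the $\xi_j$ we may assume that, at $(g^*,\mathbf x^*)$,
$$\nabla\psi_{lj'}\ne\pm\nabla\psi_j\quad\text{for all $j$ and all }(l,j')\in\mathcal P\setminus\{(l_j,j)\}.\tag{9}$$
Indeed, each of the countably many forbidden equalities defines a proper subspace in the variables $(\xi_1,\dots,\xi_m)$. For $j'=j$ this holds because $D\mathbf u_l\ne\pm D\mathbf u_{l_j}$. For $j'\ne j$ it holds because $D\mathbf u_{l_j}\ne0$.

For a $2\pi$-periodic function $h\in C^1(\mathbb R)$, define $g[h]\in X$ by
$$g[h]_a(\mathbf u)=g_a^*(\mathbf u)+\sum_{j:\ \tau(l_j)=a}h(\xi_j\cdot\mathbf u),$$
and write $F[h]=F_{g[h]}$. From now on $\mathbf u_l$, $w_l$ and $\psi_{lj}$ are computed with $g[h]$.

Let $\mathcal B=\{h:\|h\|_\infty<r,\ \|h'\|_\infty<r\}$. Take $r$ small, shrink $Q$ around $\mathbf x^*$, and decrease $\gamma$. Then there are $\Lambda,\mu>0$ such that the following hold on $Q$ for all $h\in\mathcal B$:

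- $F[h]$ is $\Lambda$-Lipschitz and belongs to $\mathcal R(\mathcal G,L,Q)$;
- the gradients $\nabla\psi_j$ are $\gamma$-spread and satisfy (9);
- $|w_{l_j}|\,|\nabla\psi_j|\ge\mu$ and $\zeta_j\cdot\nabla\psi_j\ge\mu$ for all $j$.

Condition (9) persists because $D\mathbf u_l\to0$ uniformly by (4), so only finitely many of its inequalities need to be preserved by continuity. In what follows, constants do not depend on $h$, $\chi$ or $\beta$.

*Step 2: adding one oscillation.* Let $h\in\mathcal B$ and $0<\beta\le\min\{1,r/4\}$. Choose a $2\pi$-periodic $C^1$ function $\chi$ with values in $[0,1]$, equal to $1$ where $|h'|\le r/4$ and to $0$ where $|h'|\ge r/2$. For integers $N$, put
$$h_N(s)=h(s)+\frac\beta N\chi(s)\sin(Ns).$$
For large $N$ we have $h_N\in\mathcal B$ and, by the Riemann–Lebesgue lemma,
$$\int_0^{2\pi}|h_N'|^2\le\int_0^{2\pi}|h'|^2+4\beta^2.\tag{10}$$

Use tildes for quantities computed with $g[h_N]$. By (4), $F[h_N]\to F[h]$ uniformly and $N|\tilde{\mathbf u}_l-\mathbf u_l|\le C\beta$. The functions $\nabla g[h]$ and $\chi$ are uniformly continuous on bounded sets. Consequently, uniformly in $l$ and $\mathbf x\in Q$,
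$$\tilde{\mathbf p}_l-\mathbf p_l=\beta\sum_{j:\ (l,j)\in\mathcal P}\chi(\psi_{lj})\cos(N\psi_{lj})\,\xi_j+O(\beta^2)+o(1).$$
Here $o(1)$ refers to $N\to\infty$ with $h,\chi,\beta$ fixed.

Expand the product in (3). The first-order term is $\sum_lw_l\,D\mathbf u_l^T(\tilde{\mathbf p}_l-\mathbf p_l)$. The remainder is at most $C\sup_l|\tilde{\mathbf p}_l-\mathbf p_l|^2$, because $\sum_l|\mathbf b_l|\|A_l\|<\infty$. Hence
$$\nabla(F[h_N]-F[h])=\beta\sum_{(l,j)\in\mathcal P}w_l\,\chi(\psi_{lj})\cos(N\psi_{lj})\nabla\psi_{lj}+O(\beta^2)+o(1).\tag{11}$$
By (4), the series converges uniformly in $N$ and $\mathbf x$.

If $\Theta\in C^1(Q)$ has no critical point, then $\cos(N\Theta)\to0$ weak-star. This is the Riemann–Lebesgue lemma, since $\Theta$ maps Lebesgue measure to an absolutely continuous measure. By (9), the product $2\cos(N\psi_j)\cos(N\psi_{lj'})$ therefore tends weak-star to $1$ if $(l,j')=(l_j,j)$ and to $0$ otherwise. It follows from (11) that the limit points in Lemma 1 satisfy, almost everywhere,
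$$|Y_j|\ge\mu\beta\,\chi(\psi_j)-C\beta^2.\tag{12}$$

*Step 3: iteration.* Suppose in addition that
$$\int_0^{2\pi}|h'|^2\le4\beta^{1/2}.\tag{13}$$
Then $\{\chi\ne1\}$ has measure at most $64\beta^{1/2}/r^2$ in each period. The functions $\psi_j$ are uniformly bounded on $Q$ and satisfy $\zeta_j\cdot\nabla\psi_j\ge\mu$. Integration along lines parallel to $\zeta_j$ shows that $\{\mathbf x\in Q:\chi(\psi_j(\mathbf x))\ne1\}$ has measure at most $C\beta^{1/2}$.

For small $\beta$, (12) now gives $\int_Q\min_j|Y_j|\ge\mu\beta|Q|/4$. By Lemma 1, we can choose $N$ so that $h_N\in\mathcal B$, (10) holds, and
$$\mathcal J(F[h_N])\ge\mathcal J(F[h])+c_1\beta^{4/3},$$
where $c_1>0$ is independent of $h$ and $\beta$.

Start from $h=0$ and repeat this operation $\lfloor\beta^{-3/2}\rfloor$ times. By (10), condition (13) holds at every stage. The final $h\in\mathcal B$ satisfies
$$\mathcal J(F[h])\ge c_1\beta^{4/3}\lfloor\beta^{-3/2}\rfloor.$$
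The right side tends to infinity as $\beta\to0$, which contradicts (6). ♦

The lower bound of Theorem 1 is attained for two large classes of functions.

**Theorem 2.** *(a) Let $F_g(\mathbf x)=\sum_{l=1}^m b_l\,g_{\tau(l)}(A_l\mathbf x)$, where $b_l\ne0$, $A_l\ne0$, and $A_l\ne\pm A_{l'}$ whenever $l\ne l'$ and $\tau(l)=\tau(l')$. For generic $g$, on every cube and for all $k_1,\dots,k_K$, the following are equivalent.*

- *$F_g$ has a representation with at most $K$ general nodes, having at most $k_1,\dots,k_K$ inputs respectively.*
- *There are subspaces of dimensions at most $k_1,\dots,k_K$ such that the row space of each $A_l$ lies in one of them.*

*(b) Fix a DAG with one output, given linear nodes, and $m\ge1$ general nodes $g_1,\dots,g_m$, each with $k$ inputs. Suppose that for one choice of the slopes $\mathbf p_1,\dots,\mathbf p_m$, all $w_l$ are nonzero and the $T_l$ are $k$-dimensional and pairwise distinct. Then, for generic $g$, every representation of $F_g$ on any cube has $d_{max}\ge k$. Every representation with $d_{max}=k$ has $|\mathcal V_G|\ge m$.*

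**Proof.** (a) Every step is visible and $T_l$ is the row space of $A_l$. So the first statement implies the second by Theorem 1. Conversely, assign each $l$ to a subspace $E_i$ containing $T_l$. The sum of the terms assigned to $E_i$ is a Lipschitz function of $\dim E_i$ linear forms, and it needs at most one general node.

(b) The quantities $w_l$ and $D\mathbf u_l$ are polynomials in the slopes. The hypothesis can be expressed by the nonvanishing of the $w_l$ and of certain minors, so it holds on an open dense set of slopes. At a given $\mathbf x$, small perturbations of $g$ can change the slopes independently while preserving all values $g_l(\mathbf u_l(\mathbf x))$. Hence the hypothesis holds at $\mathbf x$ for an open dense set of $g$, and at every rational $\mathbf x$ for generic $g$.

Apply Theorem 1 at a rational interior point of the cube. A subspace of dimension less than $k$ contains no $T_l$, and a subspace of dimension $k$ contains at most one. ♦

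**Remark 1.** Let $m\ge n$ and suppose that any $n$ of the vectors $\mathbf a_1,\dots,\mathbf a_m\in\mathbb R^n$ are independent. By part (a), for generic $g$ and $k<n$, the function $\sum_lg(\mathbf a_l\cdot\mathbf x)$ needs exactly $\lceil m/k\rceil$ general nodes with at most $k$ inputs. The word "Lipschitz" cannot be weakened to "continuous", by [6].

Part (b) applies to the binary trees of [3]. It also applies to fully connected networks with at least two inputs, hidden widths at least two, generic weights, and a separate activation function at each neuron. In both cases the hypothesis holds with all slope entries equal to one.

**Example 1.** Consider a lossless version of the power system model in [1], with coupling function $g$ and nonzero coefficients $B_{ij}$:
$$(\mathbf P_e)_i=\sum_{j>i}B_{ij}\,g(\delta_i-\delta_j)-\sum_{j<i}B_{ji}\,g(\delta_j-\delta_i),\qquad i=1,\dots,m.$$
For $g=\sin$, the addition formula and the identity $4uv=(u+v)^2-(u-v)^2$ give a graph for $\mathbf P_e$ with at most $6m$ univariate general nodes. For generic $g$ there is no saving at all. Theorem 2(a), applied to
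$$\sum_i i\,(\mathbf P_e)_i=\sum_{i<j}(i-j)B_{ij}\,g(\delta_i-\delta_j),$$
shows that the minimum is $m(m-1)/2$.

## 4. Flow maps of ODEs

Compositional functions are closed under sums, products and composition [2]. We now show that integration can raise $d_{max}$ from one to the full dimension. Consider a time-varying system with a single scalar nonlinearity,
$$\dot{\mathbf y}=\mathbf b(t)\,g(\mathbf a(t)\cdot\mathbf y),\qquad\mathbf y\in\mathbb R^d,\quad d\ge2,\tag{14}$$
and let $\boldsymbol\phi(t;\mathbf x)$ be the solution with $\mathbf y(0)=\mathbf x$.

The coefficients are chosen as follows. Let $(\hat{\mathbf a}_l,\hat{\mathbf b}_l)$ be a sequence of orthonormal pairs that accumulates at every orthonormal pair. Put $\mathbf a_l=2^{-l^2}\hat{\mathbf a}_l$ and $\mathbf b_l=2^{-l^2}\hat{\mathbf b}_l$. Fix $\eta,\omega\in C_c^\infty(0,1)$ with $\int\eta=1$ and $\omega=1$ on the support of $\eta$. With $t_l=1-2^{1-l}$, define
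$$\eta_l(t)=2^l\eta(2^l(t-t_l)),\qquad\mathbf b(t)=\sum_{l\ge1}\eta_l(t)\mathbf b_l,\qquad\mathbf a(t)=\sum_{l\ge1}\omega(2^l(t-t_l))\mathbf a_l.\tag{15}$$
The $l$th terms are supported in $(t_l,t_{l+1})$, and their derivatives of order $r$ are $O(2^{l(r+1)-l^2})$. Thus $\mathbf a$ and $\mathbf b$ are $C^\infty$ on $\mathbb R$.

Writing products as differences of squares makes the right side of (14) a compositional function of $(t,\mathbf y)$ with $C^1$ nodes, $d_{max}=1$ and $|\mathcal V_G|\le6d+1$. It is a Lipschitz compositional function on every cube.

**Theorem 3.** *For generic $g$, every explicit or implicit representation of any component of $\mathbf x\mapsto\boldsymbol\phi(1;\mathbf x)$, on any cube, has a general node with at least $d$ inputs.*

**Proof.** On $[t_l,t_{l+1}]$ the system is $\dot{\mathbf y}=\eta_l(t)\mathbf b_l\,g(\mathbf a_l\cdot\mathbf y)$. The quantity $\mathbf a_l\cdot\mathbf y$ is constant there, because $\mathbf a_l\perp\mathbf b_l$. The states $\mathbf y_l=\boldsymbol\phi(t_{l+1};\mathbf x)$ therefore satisfy
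$$\mathbf y_0=\mathbf x,\qquad\mathbf y_l=\mathbf y_{l-1}+\mathbf b_l\,g(\mathbf a_l\cdot\mathbf y_{l-1}),\qquad\mathbf y_\infty=\boldsymbol\phi(1;\mathbf x).$$
This is a scheme for each coordinate vector $\mathbf c$. Take $g$ satisfying Theorem 1 for all $d$ of these schemes. Fix $\mathbf c$ and a representation, and let $(E_i)$ be the frame provided at the center $\mathbf x$ of the cube.

Since $S_l^{-1}=I-p_l\mathbf b_l\mathbf a_l^T$, the matrices $D\mathbf y_l$ and their inverses are uniformly bounded. They converge to an invertible matrix $G$. In particular, $|\nabla u_l|$ lies between $C^{-1}2^{-l^2}$ and $C2^{-l^2}$. For all large $l$ it follows that $|\nabla u_l|\ne|\nabla u_{l'}|$ for every $l'\ne l$.

Let $\hat{\mathbf a}$ be a unit vector not parallel to $\mathbf c$. Choose a unit vector $\hat{\mathbf b}\perp\hat{\mathbf a}$ with $\mathbf c\cdot\hat{\mathbf b}\ne0$. Along a subsequence on which $(\hat{\mathbf a}_l,\hat{\mathbf b}_l)\to(\hat{\mathbf a},\hat{\mathbf b})$, we have
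$$2^{l^2}w_l\to\mathbf c\cdot\hat{\mathbf b}\ne0,\qquad2^{l^2}\nabla u_l\to G^T\hat{\mathbf a}.$$
These steps are eventually visible, so the closed cone $\bigcup_iE_i$ contains $G^T\hat{\mathbf a}$. The vectors $\hat{\mathbf a}$ are dense in the unit sphere. Hence $\bigcup_iE_i=\mathbb R^d$, and some $E_i$ equals $\mathbb R^d$. ♦

**Remark 2.** The bound is attained by using each component of the flow as a single node. Theorem 3 of [1] nevertheless approximates this flow by ReLU networks at a rate whose exponent does not depend on $d$. Such a rate therefore does not require any exact compositional structure. Entropy comparison cannot detect the obstruction: by (4), the flows with $\|g\|_{C^1}\le1$ have $\epsilon$-entropy $O(1/\epsilon)$ on each cube.

## 5. The domain of attraction

For a system with an exponentially stable equilibrium at the origin, let $\mathcal D$ be the domain of attraction. Following [18], the paper [1] describes $\mathcal D$ by a solution of Zubov's equation. With running cost $|\mathbf y|^2$ and a constant $\alpha>0$, this Lyapunov function is
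$$V(\mathbf y)=\tanh\Big(\alpha\int_0^\infty|\boldsymbol\phi(t;\mathbf y)|^2dt\Big),\tag{16}$$
with $V=1$ outside $\mathcal D$.

Let $d\ge4$ and write $\mathbf y=(s,\mathbf x,z)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$. Take $\mathbf a(t)$ from (15) in dimension $d-2$, and put $\sigma(t)=\sum_l2^{-l^2}\eta_l(t)$. Let $\rho\ge0$ be smooth, with $\rho=1$ on $(-\infty,1/2]$ and $\rho=0$ on $[1,\infty)$. Consider the time-invariant system
$$\dot s=-s,\qquad\dot{\mathbf x}=-\mathbf x,\qquad\dot z=2\alpha\rho(s)\,z(z-1)+s\,\sigma(s-1)\,g\Big(\frac{\mathbf a(s-1)}s\cdot\mathbf x\Big),\tag{17}$$
where $\mathbf a(s-1)/s$ is taken to be zero outside $[1,2]$. The right side has $C^1$ nodes, $d_{max}=1$ and $|\mathcal V_G|=O(d)$. Its linearization at the origin has eigenvalues $-1$ and $-2\alpha$, so the origin is exponentially stable.

**Theorem 4.** *For generic $g$, the set $\partial\mathcal D\cap\{s>2\}$ is a $C^1$ hypersurface, and the following hold at each of its points $\mathbf y^*$.*

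*(a) Let $\Phi$ be a Lipschitz compositional function on a neighborhood of $\mathbf y^*$. Suppose that $\Phi=0$ on $\partial\mathcal D$, and that $|\Phi|\ge c\operatorname{dist}(\cdot,\partial\mathcal D)$ in $\mathcal D$ for some $c>0$. Then $\Phi$ has a general node with at least $d-2$ inputs.*

*(b) The function $V$ is Lipschitz near $\mathbf y^*$. Every explicit representation of $V$ on a neighborhood of $\mathbf y^*$ has a general node with at least $d-2$ inputs.*

**Proof.** Consider an initial state with $s>2$. The ratio $\xi=\mathbf x/s$ is constant along the trajectory. While $s\ge1$, we have $dz/ds=-\sigma(s-1)\,g(\mathbf a(s-1)\cdot\xi)$. By the time $s=1$, the last coordinate has therefore changed by $\sum_l2^{-l^2}g(\mathbf a_l\cdot\xi)$. Afterwards it obeys $\dot z=2\alpha\rho(s)z(z-1)$, and it tends to zero exactly when its value at $s=1$ is less than one. Thus
$$\mathcal D\cap\{s>2\}=\{s>2,\ z<F(\mathbf x/s)\},\qquad F(\xi)=1-\sum_{l\ge1}2^{-l^2}g(\mathbf a_l\cdot\xi).\tag{18}$$
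The function $F$ is the output of a scheme, so it is $C^1$. All steps of this scheme are visible, and their directions $\hat{\mathbf a}_l$ are dense in the unit sphere of $\mathbb R^{d-2}$. By Theorem 1, for generic $g$, every implicit representation of $F$ on any cube has a general node with at least $d-2$ inputs.

(a) Near $\mathbf y^*=(s^*,\mathbf x^*,z^*)$, the distance from a point of $\mathcal D$ to $\partial\mathcal D$ is comparable to $F(\mathbf x/s)-z$. Hence $(\xi,z)\mapsto\Phi(s^*,s^*\xi,z)$ satisfies (1) on a small cube. It is obtained from $\Phi$ by adding linear nodes, and the claim follows.

(b) Let $z_1(\mathbf y)$ be the last coordinate at time $\log(2s)$, when the first coordinate reaches $1/2$. Near $\mathbf y^*$, the function $z_1$ is $C^1$, satisfies $\partial z_1/\partial z>0$, and equals one exactly on $\partial\mathcal D$. For $\mathbf y\in\mathcal D$,
$$\int_{\log(2s)}^\infty z(t)^2dt=\frac1{2\alpha}\int_0^{z_1}\frac{u}{1-u}\,du=\frac{-z_1-\log(1-z_1)}{2\alpha}.$$
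The remaining part of the integral in (16) is a $C^1$ function $I_0(\mathbf y)$ near $\mathbf y^*$. On both sides of the boundary we therefore have
$$1-V=\frac{2\Theta}{1+\Theta},\qquad\Theta=\max\{1-z_1,0\}\,e^{z_1-2\alpha I_0}.$$
So $V$ is Lipschitz near $\mathbf y^*$, and in $\mathcal D$ the function $1-V$ is comparable to the distance to $\partial\mathcal D$. Apply (a) to $\Phi=1-V$. ♦

**Remark 3.** The bound in (a) is attained by $\Phi=F(\mathbf x/s)-z$. Part (a) covers every Lyapunov or barrier function that has $\partial\mathcal D$ as a nondegenerate level set. It does not exclude simple compositional functions that certify smaller subsets of $\mathcal D$.

## 6. Conclusions

For generic $C^1$ nodes, the direction spaces of a graph constrain every other Lipschitz graph of the same function. Extra depth, larger Lipschitz constants and implicit equations do not remove the constraint. It gives exact minimum values of $|\mathcal V_G|$ and $d_{max}$, and it shows that a small $d_{max}$ need not pass from a vector field to its flow or to its domain of attraction.

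The results have three limitations. They concern generic $C^1$ nodes, and Example 1 shows that special nodes can behave differently. The systems in Sections 4 and 5 are constructed examples with infinitely many pulses, so no claim is made about the flow of a particular physical model. Finally, the theorems concern exact representation. By (C), each excluded class $\mathcal R(\mathcal G,L,Q)$ lies at a positive uniform distance from the target function, but we have not estimated that distance.

## Appendix

The following two propositions are used in the proof of Lemma 1. The first replaces the chain rule, which may fail because a Lipschitz node need not be differentiable anywhere on the set of values that its inputs take.

**Proposition 1** (*Linearization*). *Let $v_i$ be the node values of an admissible representation of $F\in\mathcal R(\mathcal G,L,Q)$. At the non-input nodes there are measurable vectors $\kappa_i(\mathbf x)$ with $|\kappa_i|\le L$, equal to the coefficients of $f_i$ at linear nodes, such that the following hold almost everywhere.*

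*(a) $\nabla v_i=\sum_{p\to i}\kappa_{ip}\nabla v_p$.*

*(b) If vectors $Y_i$ vanish at the $\mathbf x$-inputs and at the output, then*
$$|Y_z|\le C(\mathcal G,L)\sum_{i\text{ non-input}}\Big|Y_i-\sum_{p\to i}\kappa_{ip}Y_p\Big|.$$

**Proof.** Let $\hat v_i(\mathbf x,z)$ be the value of node $i$ at a general input. By Rademacher's theorem, it suffices to consider an interior point $\mathbf x$ at which all $v_i$ are differentiable. Choose a sequence $\theta\downarrow0$ along which all the limits
$$\nu_i=\lim\theta^{-1}\big(v_i(\mathbf x)-\hat v_i(\mathbf x,F(\mathbf x)-\theta)\big)$$
exist. Then $\nu_z=1$, $\nu_i=0$ at the $\mathbf x$-inputs, and $|\nu_{out}|\ge1/L$ by (1).

For $\mathbf e\in\mathbb R^n$, compare the inputs $(\mathbf x+\theta\mathbf e,F(\mathbf x+\theta\mathbf e))$ and $(\mathbf x,F(\mathbf x)-\theta)$. The Lipschitz bound for $f_i$ gives
$$|\nabla v_i\cdot\mathbf e+\lambda\nu_i|\le L\,\big|(\nabla v_p\cdot\mathbf e+\lambda\nu_p)_{p\to i}\big|$$
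for $\lambda=1$. By homogeneity and continuity it holds for all real $\lambda$. The linear functional of $(\mathbf e,\lambda)$ on the left therefore factors, with norm at most $L$, through the linear map on the right. This gives $\kappa_i$ satisfying (a) and $\nu_i=\sum_p\kappa_{ip}\nu_p$. At a linear node, its own coefficients satisfy both identities.

To obtain measurability, regard the $\nu_i$ as defined from $\kappa$ by this recursion. The requirements on $\kappa$, including $|\nu_{out}|\ge1/L$, then define a closed set of pairs $(Dv(\mathbf x),\kappa)$, with $\kappa$ in a compact set. The lexicographically least valid $\kappa$ is a Borel function of $Dv(\mathbf x)$.

For (b), the vectors $Y_i-\nu_iY_z$ vanish at all inputs and have the same residuals as the $Y_i$. Induction along the graph bounds them by a constant times the sum of the norms of these residuals. At the output, the vector is $-\nu_{out}Y_z$, and $|\nu_{out}|\ge1/L$. ♦

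**Proposition 2** (*Nuclear norm inequality*). *Let $M$ and $B$ be real $k\times n$ matrices. Let $P$ be the orthogonal projection onto $\ker M$, and let $O$ be obtained from $M$ by replacing its nonzero singular values by one. Both are Borel functions of $M$. With the trace inner product, put*
$$\Gamma=\|B\|_*-\|M\|_*-\langle O,B-M\rangle.$$
*Then $\Gamma\ge0$, and for every $\mathbf q\in\mathbb R^k$,*
$$|PB^T\mathbf q|^2\le2\,|\mathbf q|\,|B^T\mathbf q|\,\Gamma.$$

**Proof.** We have $O=\lim_{\epsilon\downarrow0}M(M^TM+\epsilon I)^{-1/2}$ and $P=I-O^TO$, so both are Borel functions of $M$. Since $\langle O,M\rangle=\|M\|_*$, we have $\Gamma=\|B\|_*-\langle O,B\rangle$.

Write a singular value decomposition $B=\sum_r\sigma_r\mathbf e_r\mathbf f_r^T$. Then
$$\mathbf e_r^TO\mathbf f_r\le|O\mathbf f_r|=(1-|P\mathbf f_r|^2)^{1/2}\le1-\tfrac12|P\mathbf f_r|^2.$$
Hence $\Gamma\ge\frac12\sum_r\sigma_r|P\mathbf f_r|^2\ge0$. With $q_r=\mathbf e_r\cdot\mathbf q$, two applications of the Cauchy–Schwarz inequality give
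$$|PB^T\mathbf q|^2=\Big|\sum_r\sigma_rq_rP\mathbf f_r\Big|^2\le\Big(\sum_r\sigma_rq_r^2\Big)\Big(\sum_r\sigma_r|P\mathbf f_r|^2\Big)\le|\mathbf q|\,|B^T\mathbf q|\cdot2\Gamma.\qquad♦$$
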